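\documentclass{article}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\theoremstyle{definition}
\newtheorem{definition}{Definition}

\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\DeclareMathOperator{\re}{Re}

\begin{document}

\title{Laplace--Carleson embeddings for sectorial measures and Jensen's inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of Kucik's characterisation of the sectorial measures $\mu$ for which the Laplace transform is bounded from $L^p_{t^\alpha}(0,\infty)$ to $L^q(\mathbb{C}_+,\mu)$, where $1<p\leq q<\infty$ and $\alpha<p-1$. Sufficiency follows from two applications of Jensen's inequality and changes in the order of integration. The same proof covers $p=1$, and its upper bound for the norm has the best possible constant when $p=q$ or $p=1$.
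\end{abstract}

\section{Introduction}

Admissibility of a scalar control for a diagonal semigroup amounts to boundedness of the Laplace transform into a space $L^q(\mathbb{C}_+,\mu)$. For bounded analytic semigroups, $\mu$ is carried by a sector. The main result of Kucik's paper \cite{kucik} (Theorem 6 there) characterises boundedness for such measures on $L^p_{t^\alpha}(0,\infty)$, for $1<p\leq q<\infty$ and $\alpha<p-1$. The aim of this note is to prove that theorem, in its full range, from basic integration theory. After a normalisation, both the Laplace kernel and the $p$-th power of the input are probability densities, and it is enough to apply Jensen's inequality once to each. No maximal function, dyadic decomposition, duality, interpolation or Hardy inequality is needed.

Section \ref{sec:background} fixes the notation and describes the earlier proofs and the sources of our ingredients. Section \ref{sec:sectorial} contains the theorem and its proof, followed by two corollaries, on the best constant and on admissibility.

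\section{Weighted embeddings and admissibility}
\label{sec:background}

Let $\mathbb{C}_+:=\{z\in\mathbb{C} : \re(z)>0\}$. The norm of $L^p_{t^\alpha}(0,\infty)$ and the Laplace transform are given by
\[
\|f\|_{L^p_{t^\alpha}}:=\left(\int_0^\infty |f(t)|^p\,t^\alpha\,dt\right)^{1/p},
\qquad
\mathfrak{L}f(z):=\int_0^\infty e^{-zt}f(t)\,dt .
\]
For a positive Borel measure $\mu$ on $\mathbb{C}_+$, the map $\mathfrak{L}:L^p_{t^\alpha}(0,\infty)\longrightarrow L^q(\mathbb{C}_+,\mu)$ is called a \emph{Laplace--Carleson embedding}. We write $\|\mathfrak{L}\|$ for its norm.

\begin{definition}
For $0\leq\theta<\pi/2$ and $r>0$, put
\[
S(\theta):=\{z\in\mathbb{C}_+ : |\arg(z)|\leq\theta\},
\qquad
\Delta_r:=\{z\in S(\theta) : \re(z)\leq r\}.
\]
We call $\mu$ \emph{sectorial} if it is carried by some $S(\theta)$, that is, $\mu(\mathbb{C}_+\setminus S(\theta))=0$.
\end{definition}

This includes measures carried by the open sectors used in \cite{kucik}.

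Consider the semigroup $\mathbb{T}_te_n=e^{\lambda_nt}e_n$ on $\ell^q$, with $\re(\lambda_n)<0$, and a scalar control operator $B$ given by a sequence $(b_n)$. One calls $B$ \emph{$L^p_{t^\alpha}$-admissible} if $u\mapsto\int_0^\infty\mathbb{T}_tBu(t)\,dt$ is bounded from $L^p_{t^\alpha}(0,\infty)$ to $\ell^q$. The $n$-th coordinate of this integral is $b_n\mathfrak{L}u(-\lambda_n)$. Thus, as in Theorem 2.1 of \cite{jpp2014}, admissibility is boundedness of the embedding for $\mu=\sum_n|b_n|^q\delta_{-\lambda_n}$.

For $\alpha=0$ and discrete sectorial measures, Haak gave a criterion based on the Carleson--Duren theorem and a non-tangential maximal function (Theorem 3.2 in \cite{haak}). The case $\alpha=0$ of the theorem below is due to Jacob, Partington and Pott (Theorem 3.3 in \cite{jpp2013}). The weighted argument in \cite{kucik} cuts the sector into dyadic pieces, partitions the time axis to compare $\mathfrak{L}f$ with a maximal function, and applies the Hardy--Littlewood maximal theorem.

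Two other approaches lead to closely related results. Haak and Kunstmann characterised weighted admissibility for analytic semigroups by a resolvent condition, under a hypothesis of square function type (Theorem 1.8 in \cite{hk}). For measures with a density on the positive real axis, Bloom \cite{bloom} obtained criteria by reducing the Laplace transform to the Hardy operator; see also Section 2 of \cite{ushakova}. That route requires both the reduction and a weighted Hardy inequality.

The ingredients of our proof are classical. Estimates for the Laplace transform on the half-line with power weights go back to Hardy \cite{hardy} and to Chapter IX of \cite{hlp}. Viewing the transform as a convolution on the multiplicative group is also standard (see, for example, \cite{ks}), and the integrated form of \eqref{eq:jensen} below is a variant of Young's convolution inequality. The comparison \eqref{eq:compare} is an instance of Hardy's lemma on non-increasing functions (Chapter 2, Proposition 3.6 in \cite{bs}). Our contribution is the observation that these two steps give the whole sufficiency statement. Both are proved where they are used.

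\section{Embeddings for sectorial measures}
\label{sec:sectorial}

\begin{theorem}[Theorem 6 in \cite{kucik}, for $p>1$]
\label{thm:main}
Let $1\leq p\leq q<\infty$ and $\alpha<p-1$, and put
\[
\beta:=1-\frac{\alpha+1}{p}>0 .
\]
Let $\mu$ be a positive Borel measure on $\mathbb{C}_+$ carried by $S(\theta)$, where $0\leq\theta<\pi/2$. Then $\mathfrak{L}:L^p_{t^\alpha}(0,\infty)\longrightarrow L^q(\mathbb{C}_+,\mu)$ is well-defined and bounded if and only if, for some $C>0$,
\begin{equation}
\mu(\Delta_r)\leq C\,r^{q\beta}\qquad\qquad(\forall r>0).
\label{eq:condition}
\end{equation}
\end{theorem}

For $p>1$ and $p'=p/(p-1)$ we have $q\beta=\frac{q}{p'}\bigl(1-\frac{\alpha}{p-1}\bigr)$, which is how the exponent is written in \cite{kucik}.

\begin{proof}
Assume \eqref{eq:condition}. Let $\|f\|_{L^p_{t^\alpha}}=1$, and put
\[
F(x):=\int_0^\infty e^{-xt}|f(t)|\,dt,
\qquad
g(t):=t^{1-\beta}|f(t)|,
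\qquad
k(s):=\frac{s^\beta e^{-s}}{\Gamma(\beta)} .
\]
For each $x>0$, both $k(xt)\,dt/t$ and $g(t)^p\,dt/t=|f(t)|^pt^\alpha\,dt$ are probability measures on $(0,\infty)$. Jensen's inequality, for the first with exponent $p$ and then for the second with exponent $q/p$, gives
\begin{equation}
\begin{split}
\left(\frac{x^\beta F(x)}{\Gamma(\beta)}\right)^{q}
&=\left(\int_0^\infty k(xt)\,g(t)\,\frac{dt}{t}\right)^{q}\\
&\leq\left(\int_0^\infty k(xt)\,g(t)^p\,\frac{dt}{t}\right)^{q/p}
\leq\int_0^\infty k(xt)^{q/p}\,g(t)^p\,\frac{dt}{t}.
\end{split}
\label{eq:jensen}
\end{equation}
As $k$ is bounded, so is $x^\beta F(x)$. In particular, $\mathfrak{L}f$ converges absolutely on $\mathbb{C}_+$, and $|\mathfrak{L}f(z)|\leq F(\re(z))$.

Since $F$ decreases to $0$, for $y>0$ the set $E_y:=\{x>0 : F(x)^q>y\}$ is empty or an interval with endpoints $0$ and $r<\infty$. In the latter case \eqref{eq:condition} gives
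\[
\mu\{z : \re(z)\in E_y\}\leq C\,r^{q\beta}=Cq\beta\int_{E_y}x^{q\beta}\,\frac{dx}{x}.
\]
Integrating over $y>0$, we get
\begin{equation}
\int_{\mathbb{C}_+}F(\re(z))^q\,d\mu(z)\leq Cq\beta\int_0^\infty\bigl(x^\beta F(x)\bigr)^q\,\frac{dx}{x}.
\label{eq:compare}
\end{equation}
Now insert \eqref{eq:jensen} and integrate first in $x$, by Tonelli's theorem. The substitution $s=xt$ removes the dependence on $t$, and $g(t)^p\,dt/t$ has mass $1$. Hence
\begin{equation}
\int_{\mathbb{C}_+}|\mathfrak{L}f|^q\,d\mu\leq Cq\beta\,\Gamma(\beta)^q\int_0^\infty k(s)^{q/p}\,\frac{ds}{s},
\label{eq:bound}
\end{equation}
and the last integral is finite because $\beta>0$.

Conversely, let the embedding be bounded, and take $f_r(t):=t^\beta e^{-rt}$ with $r>0$. Since $p\beta+\alpha=p-1$,
\[
\|f_r\|_{L^p_{t^\alpha}}=\frac{\Gamma(p)^{1/p}}{pr},
\qquad\qquad
\mathfrak{L}f_r(z)=\frac{\Gamma(\beta+1)}{(z+r)^{\beta+1}} .
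\]
On $\Delta_r$ we have $|z+r|\leq(1+\sec\theta)r$, so
\[
\frac{\Gamma(\beta+1)}{\bigl((1+\sec\theta)r\bigr)^{\beta+1}}\;\mu(\Delta_r)^{1/q}
\leq\|\mathfrak{L}\|\,\frac{\Gamma(p)^{1/p}}{pr},
\]
which is \eqref{eq:condition}.
\end{proof}

\begin{remark}
The sector was needed only for necessity. For the same $p$, $q$ and $\alpha$, the bound \eqref{eq:bound} holds for every positive Borel measure on $\mathbb{C}_+$ with $\mu\{z : \re(z)\leq r\}\leq Cr^{q\beta}$ for all $r>0$.
\end{remark}

\begin{corollary}
Under the hypotheses of Theorem \ref{thm:main}, condition \eqref{eq:condition} implies
\[
\|\mathfrak{L}\|^q\leq C\,q\beta\,\Gamma(\beta)^{q-q/p}\,\Gamma(q\beta/p)\,(p/q)^{q\beta/p}.
\]
If $p=q$ or $p=1$, equality holds for $d\mu=Cq\beta\,x^{q\beta-1}\,dx$ on the positive real axis.
\end{corollary}

\begin{proof}
The inequality is \eqref{eq:bound} with the integral evaluated. The stated measure has $\mu(\Delta_r)=Cr^{q\beta}$. For $N>1$, choose $f\geq0$ so that $g=(\log N)^{-1/p}\chi_{(1,N)}$. Then $f$ has norm $1$ and $\int|\mathfrak{L}f|^q\,d\mu=Cq\beta\,\Gamma(\beta)^qJ_N$, where
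\[
J_N:=(\log N)^{-q/p}\int_0^\infty\left(\int_x^{Nx}k(s)\,\frac{ds}{s}\right)^q\frac{dx}{x}.
\]
It remains to see that $\sup_NJ_N\geq\int_0^\infty k(s)^{q/p}\,ds/s$. If $p=1$, this follows from Fatou's lemma as $N\to1^+$. If $p=q$, we keep only the points $x=N^{-u}$ with $0<u<1$, and obtain
\[
J_N\geq\int_0^1\left(\int_{N^{-u}}^{N^{1-u}}k(s)\,\frac{ds}{s}\right)^q du .
\]
By monotone convergence, the right-hand side tends to $1=\int_0^\infty k(s)\,ds/s$ as $N\to\infty$.
\end{proof}

\begin{corollary}[cf.\ Corollary 3 in \cite{kucik}]
Let $p,q,\alpha,\beta,\theta$ be as in Theorem \ref{thm:main}, and let $(\mathbb{T}_t)$ and $B$ be as in Section \ref{sec:background}, with $-\lambda_n\in S(\theta)$ for every $n$. Then $B$ is $L^p_{t^\alpha}$-admissible if and only if
\[
\sup_{r>0}\;r^{-q\beta}\sum_{n\,:\,\re(-\lambda_n)\leq r}|b_n|^q<\infty .
\]
\end{corollary}

\begin{proof}
Apply Theorem \ref{thm:main} to $\mu=\sum_n|b_n|^q\delta_{-\lambda_n}$.
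\end{proof}

\begin{remark}
For $\alpha>0$ there is a further reason to avoid the maximal function $M$. The proof in the June 2016 arXiv version of \cite{kucik} uses the estimate
\[
\int_0^\infty e^{-t/x}|f(t)|\,dt\leq D\,x^{1-\alpha/p}\,Mh(x),
\qquad h(t):=t^{\alpha/p}f(t),
\]
where $h$ is extended by zero to $\mathbb{R}$ and $D$ does not depend on $f$ or $x$. No such finite $D$ exists when $0<\alpha<p-1$. Indeed, take $x=1$ and $h=\chi_{(0,\varepsilon)}$ with $0<\varepsilon<1$. The left-hand side is at least $e^{-1}\varepsilon^{1-\alpha/p}$, whereas $Mh(1)=\varepsilon/2$, and their ratio is unbounded as $\varepsilon\to0$. The statement of the theorem is unaffected, since the proof above treats all $\alpha<p-1$ at once.
\end{remark}

\end{document}
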